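# A Short Proof of the Regret Bound for Multi-Task Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-task contextual bandit, a kernel on arms and contexts lets the rewards of one arm inform predictions for the others. Deshmukh, Dogan and Scott (2017) bounded the regret of their algorithm SupKMTL-UCB by the log-determinant of a kernel matrix. We give a short, self-contained proof of this bound. One reward table per level provides independence, one inequality controls every decision of the algorithm, and the regret is read off a product of determinants. The proof needs no bound on the kernel and no estimate of the level sizes, and it yields a slightly stronger inequality. We also examine the last step of the original proof, which merges two terms and requires the log-determinant not to be close to zero. We remove this requirement for failure probabilities $\delta\ge 4e^{-2\sqrt T}$ and show that it cannot be removed for all $\delta$.

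## 1 Introduction

A contextual bandit asks a learner to choose repeatedly among $N$ arms, using side information about each arm and seeing only the reward of the arm it plays. In the multi-task view of Deshmukh et al. (2017), each arm is a regression task, and similar tasks share their data. Problem 1 gives the protocol.

> **Problem 1: Contextual Bandits**
>
> In each round $t=1,\dots,T$, the learner sees a context $x_{a,t}$ for every $a\in[N]=\{1,\dots,N\}$, plays an arm $a_t$, and is shown $r_{a_t,t}\in[0,1]$.

We work in the usual stochastic model underlying their analysis. The contexts are fixed before play; random contexts generated in advance are handled by conditioning on them. The reward vectors $r_t=(r_{a,t})_{a\in[N]}$ are independent across rounds. Let $a_t^*$ maximize the mean reward $\mu_{a,t}=\mathbb E\,r_{a,t}$. The gaps and the regret are

$$
\Delta_{a,t}=\mu_{a_t^*,t}-\mu_{a,t},\qquad \Delta_t=\Delta_{a_t,t},\qquad R(T)=\sum_{t=1}^T\big(r_{a_t^*,t}-r_{a_t,t}\big).
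$$

The main theorem of Deshmukh et al. (2017) is a high-probability bound on $R(T)$ for an upper confidence bound (UCB) algorithm that distributes its observations over several levels. Their proof passes through bounds on individual confidence widths, sums of squared widths, sums of widths, and level sizes. It quotes the independence and elimination arguments from Auer (2002).

Our contribution is a proof that bypasses these four intermediate bounds and includes the two quoted arguments. It concerns the same algorithm and gives the same or better constants. Apart from linear algebra, it uses only the Hoeffding–Azuma inequality.

Section 2 reviews earlier analyses, and Section 3 describes the algorithm and states two lemmas. Section 4 states and discusses the regret bound, and Section 5 concludes. The whole proof of the main theorem is in Appendices A, B and C.1.

## 2 Related Work

The level construction is due to Auer (2002). His Lemmas 14, 15 and 16 establish conditional independence within a level, correctness of arm elimination, and a bound on the size of each level. Chu et al. (2011) adapted this scheme to ridge regression, Valko et al. (2013) to kernels, and Deshmukh et al. (2017) to multi-task kernels. Li et al. (2019) obtained better logarithmic factors for a modified algorithm through a finer analysis of the same scheme. Fixing the contexts in advance matters in this line of work: Jin (2026) shows that, in the Gaussian linear model, adaptively chosen contexts force a larger regret.

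Several of our ingredients are known. The identity behind Lemma 1(a) is Proposition 1 of Vakili et al. (2021); see also Kanagawa et al. (2018). Lemma 1(b) is the determinant update behind the elliptical potential lemma. Using it to bound a sum of squared gaps is familiar from algorithms without levels (Dani et al., 2008; Srinivas et al., 2010; Abbasi-Yadkori et al., 2011).

The induction over active sets is Auer's, as is the observation that a level selects its data without consulting its own rewards. We turn that observation into a coupling, in the spirit of the reward-table models in Lattimore and Szepesvári (2020, Section 4.6). All of these ingredients are proved below.

## 3 SupKMTL-UCB

Each arm has a descriptor $z_a$, and its augmented context is $\tilde x_{a,t}=(z_a,x_{a,t})$. The multi-task kernel is

$$
\tilde k\big((z,x),(z',x')\big)=k_{\mathcal Z}(z,z')\,k_{\mathcal X}(x,x').
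$$

Task similarity is known, so $\tilde k$ is a fixed positive semidefinite kernel. We use no other property of it. Let $\mathcal H$ be its reproducing kernel Hilbert space. Throughout,

$$
\mu_{a,t}=f^*(\tilde x_{a,t})\quad\text{for some } f^*\in\mathcal H \text{ with } \|f^*\|_{\mathcal H}\le c.
$$

### 3.1 Upper Confidence Bound

Fix $\lambda>0$ and write $\tilde x_\tau=\tilde x_{a_\tau,\tau}$. For a set $S$ of rounds, let

$$
K_S=[\tilde k(\tilde x_\tau,\tilde x_{\tau'})]_{\tau,\tau'\in S},\qquad k_S(\tilde x)=[\tilde k(\tilde x,\tilde x_\tau)]_{\tau\in S},\qquad y_S=[r_{a_\tau,\tau}]_{\tau\in S}.
$$

Define the regression weights, the unscaled width, and the determinant by

$$
b_S(\tilde x)=(K_S+\lambda I)^{-1}k_S(\tilde x),\qquad
s_S(\tilde x)=\sqrt{\frac{\tilde k(\tilde x,\tilde x)-b_S(\tilde x)^\top k_S(\tilde x)}{\lambda}},\qquad
G(S)=\det\Big(I+\frac{K_S}{\lambda}\Big).
$$

The ridge estimate of $f^*(\tilde x)$ is $b_S(\tilde x)^\top y_S$. Empty sums are $0$, and $G(\emptyset)=1$.

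**Lemma 1.** *Let $b=b_S(\tilde x)$ and $s=s_S(\tilde x)$.*

*(a) We have $\|b\|\le s$ and $\big|f^*(\tilde x)-\sum_{\tau\in S}b_\tau f^*(\tilde x_\tau)\big|\le c\sqrt\lambda\,s$.*

*(b) Adjoining the point $\tilde x$ to the data multiplies $G(S)$ by $1+s^2$. In particular, $G$ is monotone under inclusion.*

### 3.2 Choice of Arm

If $T\le4$, then $R(T)\le T\le2\sqrt T$ for every algorithm, and all the regret bounds below are immediate. We therefore assume $T\ge5$. For $\delta\in(0,1)$, put

$$
Q=\lceil\log T\rceil,\qquad \alpha=\sqrt{\frac12\log\frac{2TN(\log T+1)}{\delta}},\qquad \beta=\alpha+c\sqrt\lambda,
$$

where $\log$ is the natural logarithm. Then $Q\ge2$ and $\beta\ge1$.

The algorithm keeps a set of stored rounds $\Psi^q$ for each level $q\in[Q]$. These sets are initially empty. With $S=\Psi^q_t$, the value of $\Psi^q$ at the start of round $t$, define for every arm

$$
w^q_{a,t}=\beta\,s_S(\tilde x_{a,t}),\qquad u^q_{a,t}=b_S(\tilde x_{a,t})^\top y_S+w^q_{a,t}.
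$$

> **Algorithm 1: SupKMTL-UCB, round $t$**
>
> Start with $q=1$ and $A_1=[N]$. Repeat until an arm is played:
>
> 1. **Exploit.** If $w^q_{a,t}\le1/\sqrt T$ for all $a\in A_q$, play an arm of $A_q$ that maximizes $u^q_{a,t}$. Store nothing.
> 2. **Eliminate.** Otherwise, if $w^q_{a,t}\le2^{-q}$ for all $a\in A_q$, move to level $q+1$ with $A_{q+1}=\{a\in A_q: u^q_{a,t}\ge\max_{a'\in A_q}u^q_{a',t}-2^{1-q}\}$.
> 3. **Explore.** Otherwise, play an arm $a_t\in A_q$ with $w^q_{a_t,t}>2^{-q}$, and add $t$ to $\Psi^q$.

As in Auer's construction, the choice in step 3 does not consult the rewards stored at level $q$. Any fixed rule based on the contexts, $A_q$ and the level-$q$ widths is allowed. Since $2^{-Q}\le1/\sqrt T$, every round stops at some level $q_t\le Q$.

All three steps are controlled by one inequality.

**Lemma 2.** *With probability at least $1-\delta/2$, for all $a\in[N]$, $t\in[T]$ and $q\in[Q]$,*

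$$
\Delta_{a,t}+\big(u^q_{a,t}-u^q_{a_t^*,t}\big)\le2w^q_{a,t}.\tag{1}
$$

## 4 Theoretical Analysis

Let $\tilde x_{T+1}$ be any further point, and set

$$
g=G([T+1])=\frac{\det(K_{[T+1]}+\lambda I)}{\lambda^{T+1}}.
$$

This is the quantity $g([T])$ of Deshmukh et al. (2017). The extra point is included only to match their definition.

### 4.1 Analysis of SupKMTL-UCB

**Theorem 1.** *With probability at least $1-\delta$, the regret of SupKMTL-UCB obeys*

$$
R(T)\le2\sqrt T+8\beta\sqrt{QT\log_2g}+\sqrt{2T\log(2/\delta)}.\tag{2}
$$

*Suppose also that $\tilde k(\tilde x,\tilde x)\le c_{\tilde k}$ for all $\tilde x$, and let $m=\max(1,c_{\tilde k}/\lambda)$. On the same event, whenever $2mQ\log g\ge1$,*

$$
R(T)\le2\sqrt T+10\left(\sqrt{\frac{\log\big(2TN(\log T+1)/\delta\big)}{2}}+c\sqrt\lambda\right)\sqrt{2m\log g}\,\sqrt{T\lceil\log T\rceil}.\tag{3}
$$

### 4.2 Interpretation of Regret Bound

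Inequality (3) is the bound in Theorem 1 of Deshmukh et al. (2017). Their proof first reaches a weaker form of (2), with $2m\log g$ in place of $\log_2g$ and $\delta/(Q+1)$ in place of $\delta$ in the last term. Thus (2) shows that the factor $m$ is unnecessary.

They then absorb the last term into the middle one, which changes the constant from 8 to 10. This step needs a lower bound on $\log g$, although none is stated. The condition in Theorem 1 is mild. Since $g\ge1+\operatorname{trace}(K_{[T]})/\lambda$, it holds whenever $\operatorname{trace}(K_{[T]})\ge\lambda/3$. For Gaussian kernels, it therefore holds once $T\ge\lambda/3$.

The next result treats the case that the original argument does not cover. It shows that the statement as printed can fail only when $\log g$ and $\delta$ are both small, and that such failures occur.

**Theorem 2.** *Let $\tilde k$ be bounded, with $m$ as in Theorem 1.*

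*(a) If $\delta\ge4e^{-2\sqrt T}$, then (3) holds with probability at least $1-\delta$, with no condition on $g$.*

*(b) There are a problem instance and a $\delta\in(0,1)$ for which (3) fails with probability greater than $\delta$.*

### 4.3 Comparison with Earlier Proofs

The table compares the two proofs, using the lemma numbers of the arXiv version of Deshmukh et al. (2017).

| Step | Original proof | Present proof |
|---|---|---|
| Confidence width | Feature-space calculation, then kernelization (Lemmas 1, 2) | Expansion of one square |
| Independence | Quoted from Auer (Lemma 10) | One reward table per level |
| Elimination | Quoted from Auer (Lemma 11) | Read off from (1) |
| Summation | Uniform width bound (Lemmas 3, 6); squared widths in two cases (7, 8); sum of widths (9); level sizes (12); a second Cauchy–Schwarz step | One product of determinants and one Cauchy–Schwarz step |

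The saving in the first row is already available from Vakili et al. (2021), and the third row is a compact form of Auer's argument. The main differences from the analyses of level-based algorithms cited in Section 2 are in the other two rows.

First, the coupling makes the design at each level independent of an entire reward table. We never have to determine the law of observed rewards conditional on an adaptively selected set of rounds.

Second, each gap is charged directly to a determinant. We therefore never count the rounds in a level. Gaps are at most 1, so there is also no need to bound or truncate the widths.

## 5 Conclusions and Future Work

The regret bound for SupKMTL-UCB follows from two ridge regression identities, a coupling, and a short induction. The argument works for any fixed kernel, and any upper bound on $g$ in terms of task similarity can be substituted into (2). Like the original theorem, it does not cover task similarities estimated during play. The widths at one level may then depend on that level's own rewards, so the coupling would have to be changed.

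## Appendix A. Ridge Regression

**Proof of Lemma 1.** Write $k=k_S(\tilde x)$ and $h=\tilde k(\cdot,\tilde x)-\sum_{\tau\in S}b_\tau\tilde k(\cdot,\tilde x_\tau)$. Since $(K_S+\lambda I)b=k$,

$$
\|h\|_{\mathcal H}^2+\lambda\|b\|^2=\tilde k(\tilde x,\tilde x)-2b^\top k+b^\top(K_S+\lambda I)b=\lambda s^2.
$$

Hence $\|b\|\le s$ and $|\langle f^*,h\rangle|\le c\sqrt\lambda\,s$. By the reproducing property, this is (a).

For (b), the determinant is multiplied by the Schur complement of $I+K_S/\lambda$ in the enlarged matrix. That complement is $1+\tilde k(\tilde x,\tilde x)/\lambda-b^\top k/\lambda=1+s^2$. ∎

## Appendix B. Upper Confidence Bound

We use the following standard result (Cesa-Bianchi and Lugosi, 2006, Lemma A.7).

**Hoeffding–Azuma inequality.** *Let $D_1,\dots,D_n$ be martingale differences. Suppose each $D_i$ lies in an interval of deterministic length $\ell_i$ whose endpoints are determined by the past. Then, for $x>0$,*

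$$
\mathbb P\Big(\sum_iD_i>x\sqrt{\textstyle\sum_i\ell_i^2}\Big)\le e^{-2x^2}.
$$

**Proof of Lemma 2.** Draw $Q$ independent copies $r^1,\dots,r^Q$ of the whole reward table $(r_t)_{t\le T}$. Run the algorithm using $r_t^{q_t}$ as the reward vector of round $t$. The stopping level $q_t$ depends only on entries from earlier rounds. Given all those entries, $r_t^{q_t}$ therefore has the law of $r_t$. So this construction has the same law as the original process.

Fix $q$. *The rounds stored at levels $1,\dots,q$, and the arms played in them, are functions of $r^1,\dots,r^{q-1}$.* This follows by induction on $t$. If these rounds and arms are known before time $t$, then together with $r^1,\dots,r^{q-1}$ they determine the widths at levels up to $q$ and the UCBs at levels below $q$. Those quantities decide whether round $t$ is stored at one of the levels $1,\dots,q$, and if so, at which level and with which arm.

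Now fix $a$ and $t$, and condition on $r^1,\dots,r^{q-1}$. The set $S=\Psi_t^q$ and its arms are then fixed. So are the quantities $b,s,w$ of arm $a$ and $b_*,s_*,w_*$ of arm $a_t^*$ at level $q$. The entries of $y_S$ come from distinct rounds of the independent table $r^q$. They are thus independent, lie in $[0,1]$, and have means $f^*(\tilde x_\tau)$.

Let $\xi$ be $y_S$ minus its mean. Lemma 1(a) gives

$$
\begin{aligned}
\Delta_{a,t}+u^q_{a,t}-u^q_{a_t^*,t}
&=(b^\top y_S-\mu_{a,t})-(b_*^\top y_S-\mu_{a_t^*,t})+w-w_*\\
&\le(b-b_*)^\top\xi+c\sqrt\lambda\,(s+s_*)+w-w_*.
\end{aligned}
$$

By Hoeffding–Azuma and Lemma 1(a), except with probability $e^{-2\alpha^2}$,

$$
(b-b_*)^\top\xi\le\alpha\|b-b_*\|\le\alpha(s+s_*).
$$

In that case the left side of (1) is at most $(w+w_*)+w-w_*=2w$. A union bound over $(a,t,q)$ finishes the proof, since $NTQe^{-2\alpha^2}\le\delta/2$. ∎

## Appendix C. Regret Analysis

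### C.1 Proof of Theorem 1

Work on the event of Lemma 2.

**One round.** Fix $t$. We claim that every active set $A_q$ contains $a_t^*$ and consists of arms with gap at most $8\cdot2^{-q}$. This is clear for $q=1$. Suppose it holds at a level $q$ where elimination occurs. Then (1) gives

$$
\Delta_{a,t}+\big(u^q_{a,t}-u^q_{a_t^*,t}\big)\le2^{1-q}\qquad\text{for all }a\in A_q.
$$

Gaps are nonnegative, so $a_t^*$ survives. For every survivor the term in parentheses is at least $-2^{1-q}$, so its gap is at most $2^{2-q}=8\cdot2^{-(q+1)}$. This proves the claim.

Let $\beta s_t$ be the width of the played arm at the stopping level $q=q_t$.

- If round $t$ exploits, then $u^q_{a_t,t}\ge u^q_{a_t^*,t}$, so (1) gives $\Delta_t\le2\beta s_t\le2/\sqrt T$.
- If round $t$ explores, then the claim gives $\Delta_t\le8\cdot2^{-q}<8\beta s_t$.

**All rounds.** Let $E$ be the set of exploring rounds. By Lemma 1(b),

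$$
\prod_{t\in E}\Big(1+\frac{\Delta_t^2}{64\beta^2}\Big)\le\prod_{t\in E}(1+s_t^2)=\prod_{q=1}^QG(\Psi^q_{T+1})\le g^Q.
$$

We have $\Delta_t\le1\le\beta$, and $v\le\log_2(1+v)$ for $v\in[0,1]$. Taking logarithms therefore gives $\sum_{t\in E}\Delta_t^2\le64\beta^2Q\log_2g$. By Cauchy–Schwarz,

$$
\sum_{t=1}^T\Delta_t\le2\sqrt T+8\beta\sqrt{QT\log_2g}.
$$

**Realized rewards.** Under the original, unconditioned law, the variables $r_{a_t^*,t}-r_{a_t,t}-\Delta_t$ are martingale differences lying in $[-1-\Delta_t,\,1-\Delta_t]$. By Hoeffding–Azuma, their sum exceeds $\sqrt{2T\log(2/\delta)}$ with probability at most $\delta/2$. A union bound with Lemma 2 proves (2).

Finally, put $B=\beta\sqrt{2mQT\log g}$, so that (3) reads $R(T)\le2\sqrt T+10B$. The middle term of (2) is at most $8B$. The last term is at most $2\alpha\sqrt T$, which is at most $2B$ when $2mQ\log g\ge1$. This proves (3). ∎

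**Remark.** The original proof tunes the algorithm with $Q+1$ in place of $\log T+1$ inside $\alpha$, whereas the original statement has $\log T+1$. Our proof covers this tuning too. Lemma 2 remains valid for a larger $\alpha$. The change adds at most $\log(3/2)$ to $2\alpha^2>3$, so it multiplies $\beta^2$ by less than $6/5$. Since $\frac65\log_2g\le2\log g$, inequality (3) follows with its right side unchanged.

### C.2 Proof of Theorem 2

**(a)** Repeat the last application of Hoeffding–Azuma with failure probability $\delta/4$. The deviation $\sqrt{2T\log(4/\delta)}$ is still at most $2\alpha\sqrt T$. Thus, outside an event of probability $3\delta/4$, inequality (1) holds, and (3) holds whenever $2mQ\log g\ge1$.

Let $X=\sum_tr_{a_t^*,t}$ and $M=\mathbb EX$. Since $e^r\le1+(e-1)r$ on $[0,1]$, independence gives $\mathbb Ee^X\le e^{(e-1)M}$. By Markov's inequality, outside a further event of probability $\delta/4$,

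$$
R(T)\le X\le(e-1)M+\log(4/\delta)\le(e-1)M+2\sqrt T.
$$

Suppose neither exceptional event occurs and $2mQ\log g<1$, so that $\log g<1/4$. Put $\kappa_t=\sqrt{\tilde k(\tilde x_t,\tilde x_t)/\lambda}$. Then

$$
\sum_{t=1}^T\kappa_t^2=\frac{\operatorname{trace}(K_{[T]})}{\lambda}\le g-1\le e^{1/4}\log g.
$$

Appendix C.1 gives $\Delta_t\le8\beta s_t\le8\beta\kappa_t$ in every round. Also $\mu_{a_t,t}\le c\sqrt\lambda\,\kappa_t\le\beta\kappa_t$. Hence $M\le9\beta\sum_t\kappa_t$. By Cauchy–Schwarz and $mQ\ge2$,

$$
(e-1)M\le9(e-1)e^{1/8}\beta\sqrt{T\log g}\le18\beta\sqrt{T\log g}\le9B.
$$

So (3) holds in this case as well.

**(b)** Take $T=5$, $N=2$, $\lambda=c=c_{\tilde k}=1$ and $\delta=\varepsilon^6$, with $\varepsilon>0$ small. Let $k_{\mathcal Z}\equiv1$, and let $k_{\mathcal X}$ be the linear kernel on the two points $(\varepsilon,0)$ and $(0,2\varepsilon)$. These are the contexts of arms 1 and 2 in every round. Let $f^*$ be the first coordinate of the context. Arm 1 pays a Bernoulli$(\varepsilon)$ reward, and arm 2 pays 0.

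As $\varepsilon\to0$ we have $\beta=O(\sqrt{\log(1/\varepsilon)})$, so the initial widths $\beta\varepsilon$ and $2\beta\varepsilon$ tend to 0. For small $\varepsilon$, every round therefore exploits at level 1, stores nothing, and plays arm 2. Thus $R(5)=5$ with probability $\varepsilon^5>\delta$.

On the other hand, $\log g\le\operatorname{trace}(K_{[6]})\le24\varepsilon^2$. The right side of (3) therefore tends to $2\sqrt5<5$. ∎
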